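\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}[definition]{Assumption}
\newtheorem{cond}[definition]{Condition}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal splits on qualitative covariates\\ in conditional copula trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how a likelihood-based tree, and in particular a conditional copula tree, should split a qualitative covariate. The usual rule sorts the modalities by their fitted parameters and cuts the sorted list. We classify all regular analytic one-parameter families by two properties: being planar (the log-likelihoods span two dimensions, up to constants) and being unimodal. Sorting is exact if and only if both hold. The best split can be computed in nearly linear time if at least one holds. If neither holds, quadratic time is sufficient, and it is necessary under the 3SUM hypothesis. The best tree with $K$ leaves on such a covariate is computed in nearly linear time per leaf for unimodal families, whereas this problem is NP-hard for the Clayton, Frank and Gumbel copulas. Sorting also has a statistical cost: in every non-planar family, it can miss the true classes with probability tending to one while the best split recovers them.
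\end{abstract}

\section{Introduction}

Conditional copulas describe how the dependence between several responses changes with covariates, once the margins have been removed. \citet{blt} estimate them with the CART algorithm of \citet{cart}, fitting a parametric copula in each leaf and choosing each split to maximize the log-likelihood. One motivation is that trees accept qualitative covariates, and both covariates of their influenza application are treated as qualitative. A covariate with $M$ modalities offers $2^{M-1}-1$ splits. To avoid this search, their Remark~1 sorts the modalities by their estimated copula parameters and examines only the $M-1$ cuts of the list. In this paper, we determine when this rule finds the best split, and what finding it costs otherwise.

The rule goes back to \citet{fisher} for least squares and to \citet{cart} for two-class impurities. It extends to one-parameter exponential families \citep[see][]{nielsen}. For a general loss, \citet{chou} showed that optimal partitions satisfy a nearest-neighbor condition, and \citet{burshtein} obtained separation by hyperplanes for concave impurities. For responses with many classes, the problem is NP-hard \citep{laber}, and ordering heuristics are used \citep{coppersmith,wright}. Model-based trees rely on exhaustive search \citep{zeileis}, and \citet{qubo} recently considered quadratic binary optimization. The exact ordering results rest on a scalar sufficient statistic, and the hardness results on a parameter of growing dimension. The usual copula families have neither. To our knowledge, no converse to the ordering theorem was known, nor was the complexity of the problem for such families.

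We answer both questions in terms of two properties of the family, called \emph{planar} and \emph{unimodal}:
\begin{center}
\begin{tabular}{lll}
\hline
Properties that hold & Sorting rule & Time for the best split\\
\hline
both & exact & nearly linear\\
exactly one & not exact & nearly linear\\
neither & not exact & quadratic (optimal under 3SUM)\\
\hline
\end{tabular}
\end{center}
The first line contains the exponential families, but not only them. The Gaussian, Clayton, Frank and Gumbel copulas are never on the first line, and they are on the last one when the parameter set comes close enough to independence. We also consider the best tree with $K$ leaves, which \citet{fisher} computed for least squares. It remains tractable for all unimodal families, although its classes need not be intervals of the sorted list. It is NP-hard for the three families used by \citet{blt}, with a single covariate and a scalar parameter.

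Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} contains the general results, and Section~\ref{sec:ex} applies them to the usual copula families. All proofs are in the Appendix.

\section{Copula trees with a qualitative covariate}
\label{sec:model}

\subsection{Model and notations}

Let $\{c_\theta:\theta\in\Theta\}$ be a family of positive densities on $\mathcal U=(0,1)^k$, where $\Theta$ is a compact interval with non-empty interior. We write $\ell_\theta=\log c_\theta$, and primes denote derivatives with respect to $\theta$. Uniform margins play no role in Section~\ref{sec:main}, where $\mathcal U$ may be any open subset of $\mathbb R^k$.

A node of the tree contains $n$ records. Record $i$ consists of a pseudo-observation $\bu_i\in\mathcal U$, a modality $X_i\in\{1,\ldots,M\}$ and an integer multiplicity $w_i\geq1$. All $M\geq 2$ modalities are present. The log-likelihood of modality $a$ is
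\[
L_a(\theta)=\sum_{i:X_i=a}w_i\,\ell_\theta(\bu_i).
\]
It belongs to the convex cone $\cK$ of all finite sums $\theta\mapsto\sum_i w_i\ell_\theta(\bu_i)$ with real weights $w_i\geq0$.

Every partition of the modalities is the set of leaves of a tree built on this covariate. The largest log-likelihood of such a tree with $K\leq M$ leaves is therefore the maximum over $\Theta^K$ of
\[
\Phi_K(\theta_1,\ldots,\theta_K)=\sum_{a=1}^M\max_{1\leq j\leq K}L_a(\theta_j).
\]
We say that $a$ \emph{prefers} $\alpha$ to $\beta$ if $L_a(\alpha)>L_a(\beta)$. The fitted parameters of an optimal partition maximize $\Phi_K$, and no modality prefers the parameter of another class to its own. This is the condition of \citet{chou}.

The \emph{$K$-class problem with accuracy $\varepsilon$} is to find parameters at which $\Phi_K$ is within $\varepsilon$ of its maximum, together with the corresponding partition. The case $K=2$ is the \emph{split problem}. The \emph{gain} of a split is its log-likelihood minus $\max\Phi_1$.

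\subsection{The sorting rule}

Let $\widehat\theta_a$ be a maximizer of $L_a$. The \emph{sorting rule} orders the modalities by $\widehat\theta_a$, with ties broken by label, and returns the best of the $M-1$ cuts. More generally, an \emph{ordering rule} returns the best cut of a list in which the relative position of two modalities depends only on their own records and labels.

\begin{definition}
The family is \emph{planar} if the functions $\theta\mapsto\ell'_\theta(\bu)$, $\bu\in\mathcal U$, span a space of dimension at most two, that is, if
\[
\ell_\theta(\bu)=T_0(\bu)+\eta_1(\theta)T_1(\bu)+\eta_2(\theta)T_2(\bu).
\]
It is \emph{unimodal} if every $L\in\cK$ is quasi-concave on $\Theta$.
\end{definition}

There is no separate normalizing term in this formula. Exponential families correspond to $T_2=1$, and are unimodal. The densities $\exp(-\theta x-y/\theta)$ on $(0,\infty)^2$, known from R.~A.~Fisher's problem of the Nile, are planar and unimodal without forming a one-parameter exponential family.

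\section{Main results}
\label{sec:main}

\subsection{Conditions and assumptions}

The first assumption is in force throughout. We write $\E_\theta$ for expectation under $c_\theta$.

\begin{assum}
\label{a:reg}
The map $(\theta,\bu)\mapsto\ell_\theta(\bu)$ is real analytic on $\Theta^\circ\times\mathcal U$, for an open interval $\Theta^\circ\supset\Theta$. Distinct parameters give distinct densities, $\E_\theta\ell'_\theta=0$, and $\E_\theta\ell''_\theta=-\E_\theta[(\ell'_\theta)^2]<0$. The envelope $F=\sup_{\theta\in\Theta}(|\ell_\theta|+|\ell'_\theta|+|\ell''_\theta|)$ satisfies $\sup_\theta\E_\theta e^{\kappa F}<\infty$ for some $\kappa>0$.
\end{assum}

Our algorithms count arithmetic operations, comparisons and evaluations of $\ell$ at unit cost. Let $N\geq3$ be an upper bound on $\sum_iw_i$, and let $\varepsilon\leq1$. The notation $\tO$ hides a fixed power of $\log(N/\varepsilon)$, so that running times are polynomial in the number of correct digits.

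\begin{assum}
\label{a:comp}
For a constant $C$, each function $\theta\mapsto\ell_\theta(\bu_i)$ extends holomorphically, with modulus at most $N^C$, to the complex neighborhood of $\Theta$ of radius $C^{-1}(\log N)^{-C}$. At any fixed rational argument, $\ell$, $\ell'$ and $\ell''$ can be computed to $b$ digits in time polynomial in $b$.
\end{assum}

The first part is automatic when the $\bu_i$ stay in a compact set. The second is used only for the lower bounds.

\subsection{Validity of the sorting rule}

\begin{theorem}
\label{th:sort}
\begin{enumerate}
\item[(i)] The sorting rule returns an optimal split for every sample if and only if the family is planar and unimodal.
\item[(ii)] If the family is not planar, every ordering rule fails on some sample with six modalities.
\item[(iii)] If the family is not unimodal, then for every $\eta>0$ there is a sample with three modalities on which the sorting rule obtains less than $\eta$ times the optimal gain.
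\end{enumerate}
\end{theorem}

By (ii), the rule cannot be repaired by sorting on Kendall's $\tau$, or on any other statistic of the modalities. By (iii), it may lose almost all of the gain.

\subsection{Computation of the best split and of the best tree}

\begin{theorem}
\label{th:algo}
Under Assumption~\ref{a:comp}, the following problems can be solved with accuracy $\varepsilon$.
\begin{enumerate}
\item[(i)] For a unimodal family, the $K$-class problem, in time $\tO(Kn)$.
\item[(ii)] For a planar family, the split problem, in time $\tO(n)$.
\item[(iii)] For any family, the split problem, in time $\tO(n+M^2)$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) follow from standard geometric arguments. Part (i) starts from the dynamic program for facility location on a line \citep{hassin} and from the search for minima in Monge arrays \citep{smawk}. These methods visit every candidate location, and here the number of locations is exponential in the number of digits. We avoid this by showing that, as in quicksort, each modality has to be passed to only one of the two recursive calls.

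We now turn to lower bounds. The 3SUM problem asks whether three sets of $\nu$ integers in $[-\nu^3,\nu^3]$ contain one element each with sum zero. The 3SUM hypothesis states that it cannot be solved in time $O(\nu^{2-\delta})$ for any $\delta>0$ \citep[see][]{gajentaan}. For $K$ classes, we use a stronger form of the failure of both properties.

\begin{cond}
\label{c:two}
Some element of $\cK$ has exactly $p\geq2$ maximizers $t_1<\cdots<t_p$, all interior to $\Theta$, and the $3p-1$ functions $\ell_{t_j}-\ell_{t_1}$ $(j\geq2)$, $\ell'_{t_j}$, $\ell''_{t_j}$ $(j\geq1)$ are linearly independent on $\mathcal U$.
\end{cond}

\begin{theorem}
\label{th:hard}
Suppose that Assumption~\ref{a:comp} holds.
\begin{enumerate}
\item[(i)] Let the family be neither planar nor unimodal, and let $0<\delta<1$. If the split problem with accuracy $1$ can be solved in time $\tO(n^{2-\delta})$, even only when $n=O(M)$ and $N=M^{O(1)}$, then the 3SUM hypothesis is false.
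\item[(ii)] Under Condition~\ref{c:two}, the $K$-class problem with accuracy $1$, where $K$ is part of the input, is NP-hard, even when all multiplicities equal one.
\end{enumerate}
\end{theorem}

Under the 3SUM hypothesis, the best split can thus be found in nearly linear time if and only if the family is planar or unimodal. No exponent strictly between one and two occurs.

\subsection{Recovery of the true classes}

The preceding results concern arbitrary samples. We now take data from a tree with two leaves and known margins. There are $M$ modalities, $M$ even, with $r$ independent observations each. A uniformly chosen half of the modalities has parameter $\alpha$, and the other half has parameter $\beta>\alpha$. We let $M\to\infty$ with $r/\log M\to\rho\in(0,\infty)$. The Chernoff information is
\[
I(\alpha,\beta)=-\log\min_{0\leq\lambda\leq1}\int c_\alpha^{1-\lambda}c_\beta^{\lambda}.
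\]

\begin{theorem}
\label{th:stat}
\begin{enumerate}
\item[(i)] If $\rho>1/I(\alpha,\beta)$, the optimal split is the true one with probability tending to one. If $\rho<1/I(\alpha,\beta)$, every procedure finds the true split with probability tending to zero.
\item[(ii)] Suppose that the family is not planar. All but finitely many $t\in\Theta$ have a neighborhood with the following property. For all $\alpha<\beta$ in it, there is $\rho^*>1/I(\alpha,\beta)$ such that, if $\rho<\rho^*$, then with probability tending to one the true split is none of the $M-1$ sorted cuts.
\end{enumerate}
\end{theorem}

Part (i) is the usual Chernoff threshold for clustering \citep[see e.g.][]{dreveton}, included for comparison. Part (ii) is related to the large deviation inefficiency of maximum likelihood in curved families \citep{kester}. For $1/I<\rho<\rho^*$, the optimal split succeeds and the sorting rule fails. Pruning cannot then produce the true partition, since every non-trivial subtree keeps the split made at the root.

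\section{The usual copula families}
\label{sec:ex}

We consider the bivariate Gaussian, Clayton, Frank and Gumbel families, with $\Theta$ contained in $(-1,1)$, $(0,\infty)$, $\mathbb R$ and $(1,\infty)$ respectively. They satisfy Assumption~\ref{a:reg}: with $x=-\log u$ and $y=-\log v$, the envelope is $O(1+x+y+|\log x|+|\log y|)$. Their explicit densities also give Assumption~\ref{a:comp} when the pseudo-observations lie in $[1/N,1-1/N]^2$.

\begin{proposition}
\label{p:fam}
\begin{enumerate}
\item[(i)] None of the four families is planar, whatever $\Theta$.
\item[(ii)] The Gaussian family is unimodal if and only if $\Theta$ does not meet $(1-\sqrt2,\sqrt2-1)$. The other three are not unimodal when $\Theta$ comes close enough to independence.
\item[(iii)] Condition~\ref{c:two} holds for the Frank family when $0$ is interior to $\Theta$. It holds for the Clayton and Gumbel families on $[\theta_-,\theta_+]$ when $\theta_+$ is large enough and, given $\theta_+$, $\theta_-$ is close enough to independence.
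\end{enumerate}
\end{proposition}

All combinations of the two properties occur among copulas. The densities proportional to $\exp\{\theta\cos2\pi(u-v)\}$ have both. Those proportional to $\exp\{\cos(2\pi(u-v)-\theta)\}$, with $\Theta$ shorter than $2\pi$, are only planar. The Farlie--Gumbel--Morgenstern densities $1+\theta(1-2u)(1-2v)$ are only unimodal.

\paragraph{An example with seven observations.}
Take the Gaussian family with $|\theta|\leq\sqrt3/2$, and describe observations by their normal scores. Modality 1 has three observations at $(\eta,-\eta)$, modality 2 has one at $(1,0)$, and modality 3 has three at $(\eta,\eta)$. For small $\eta>0$, the estimates are $-\sqrt3/2$, $0$ and $\sqrt3/2$. Put $z=1/(1-\theta^2)\in[1,4]$. As $\eta\to0$, and up to constants, $L_1$ and $L_3$ tend to $\frac32\log z$, while $L_2=\frac12\log z-\frac z2$. Both $L_1+L_2$ and $L_1+L_2+L_3$ are then maximal at $z=4$, so the gains of the two sorted cuts tend to zero. The gain of the split $\{1,3\},\{2\}$ tends to $\frac32-\log2$.

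\section{Conclusion}

We have characterized the one-parameter families for which sorting the modalities gives the best split, and those for which this split can be found in nearly linear time. For copula trees, sorting should be regarded as a heuristic. Exhaustive search is not needed either, since quadratic time always suffices.

Some limits should be kept in mind. The lower bounds are worst-case results that rest on the 3SUM hypothesis and on $\mathrm P\neq\mathrm{NP}$, and the quadratic one uses large multiplicities. The algorithms do not impose a minimal size on the classes. Finally, the classification is complete for splits but not for $K$ classes. Families that are not unimodal and do not satisfy Condition~\ref{c:two}, such as the Gaussian one around independence, remain open.

\section{Appendix}

Section~\ref{sec:prelim} constructs the modalities used in all the counterexamples. The following sections prove the results in the order in which they were stated. The letters $c$ and $C$ denote positive constants depending only on the family.

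\subsection{Preliminary results}
\label{sec:prelim}

We build modalities as elements of $\cK$. Strict inequalities between log-likelihoods persist when the weights are replaced by close rational numbers. Multiplying all weights by a common integer then gives an actual sample.

\begin{lemma}
\label{l:anchor}
(a) If $\alpha\in\Theta$ and $E\subset\Theta$ is a closed set not containing $\alpha$, there is $H\in\cK$ with $H(\alpha)>\max_EH$.

(b) If $t$ is interior to $\Theta$, there are $g_-,g_+\in\cK$ with $g'_-(t)<0<g'_+(t)$. There is also $H_t\in\cK$ with unique maximizer $t$ and $H_t''(t)<0$.
\end{lemma}

\begin{proof}
The function $m_\alpha(\theta)=\E_\alpha\ell_\theta$ has unique maximizer $\alpha$, and $m''_\alpha(\alpha)<0$. By the uniform law of large numbers, it is a limit in $C^2(\Theta)$ of elements of $\cK$. This gives (a). The score $\ell'_t$ is centered under $c_t$ and is not zero, so it takes both signs, which gives $g_\pm$. Finally, approximate $m_t$ in $C^2$, and add a small multiple of $g_-$ or $g_+$ to cancel the derivative at $t$.
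\end{proof}

We call $H_t$ an \emph{anchor} at $t$. It satisfies $H_t(\theta)\leq H_t(t)-c(\theta-t)^2$ on $\Theta$. Adding a non-negative multiple of $g_-$ or $g_+$ is called \emph{tilting}. It changes the derivative at $t$ by any prescribed amount, with a weight proportional to that amount.

\begin{lemma}
\label{l:two}
Let $t$ be interior, and let $L\in\cK$ satisfy $L'(t)=0$ and $L(t)<\max L$. Put $H_\pm=H_t+\tau g_\pm$ with $\tau>0$ small. Then some $B$ on the segments $[H_-,L]\cup[L,H_+]$ has maximizers on both sides of $t$, and $B(t)<\max B$.

If the family is not unimodal, such $t$ and $L$ exist, with $L'<0$ just to the left of $t$ and $L'>0$ just to the right.
\end{lemma}

\begin{proof}
Along the two segments, the derivative at $t$ vanishes only at $L$. Hence $t$ is never a maximizer. The points of the path having a maximizer to the left of $t$ form a closed set containing $H_-$. Those having one to the right form a closed set containing $H_+$. These sets cover a connected path, so they meet.

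If $L(t_2)<\min\{L(t_1),L(t_3)\}$ with $t_1<t_2<t_3$, take for $t$ a minimizer of $L$ on $[t_1,t_3]$. The signs of $L'$ follow from analyticity.
\end{proof}

For interior points $\alpha<\beta$, let
\[
\pi(L)=\bigl(L(\beta)-L(\alpha),\,-L'(\alpha),\,L'(\beta)\bigr),\qquad
\mathcal C=\{(p,q):(0,p,q)\in\operatorname{int}\pi(\cK)\}.
\]
Thus $\pi(L)$ is the value and the gradient at $(\alpha,\beta)$ of $(\theta_1,\theta_2)\mapsto L(\theta_2)-L(\theta_1)$. The set $\mathcal C$ is open and convex.

\begin{lemma}
\label{l:space}
Suppose that the family is not planar.

(a) There are three points of $\mathcal U$ on which $\ell'_t,\ell''_t,\ell'''_t$ are linearly independent, for all but finitely many $t\in\Theta$.

(b) For a dense open set of pairs $(\alpha,\beta)$, the set $\mathcal C$ is not empty, and its closure contains every $(p,q)$ with $(0,p,q)\in\pi(\cK)$.
\end{lemma}

\begin{proof}
Choose $\bu_1,\bu_2,\bu_3$ such that the functions $f_j(\theta)=\ell_\theta(\bu_j)$ have linearly independent derivatives. These derivatives are analytic, so their Wronskian $W$ is not identically zero and has finitely many zeros in $\Theta$. This is (a).

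A Taylor expansion gives
\[
\det\bigl(\pi(f_1),\pi(f_2),\pi(f_3)\bigr)=\pm\tfrac1{12}W(\alpha)(\beta-\alpha)^4+O\bigl((\beta-\alpha)^5\bigr).
\]
This analytic function of $(\alpha,\beta)$ is therefore non-zero on a dense open set. There, the convex cone $\pi(\cK)$ has non-empty interior. Two distinct densities cannot be ordered, so $\ell_\beta-\ell_\alpha$ takes both signs. The first coordinate thus takes both signs on $\pi(\cK)$, hence on its interior, and $\mathcal C\neq\emptyset$. The last assertion holds because the open segment from an interior point of a convex set to any of its points lies in the interior.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sort}}

Necessity in (i) follows from (ii) and (iii).

\paragraph{Sufficiency in (i).}
Let $\alpha\leq\beta$ maximize $\Phi_2$. We claim that if $a$ prefers $\beta$ and $b$ prefers $\alpha$, then $\widehat\theta_b<\widehat\theta_a$. Some cut of the sorted list then respects all preferences and attains $\max\Phi_2$. If this cut has an empty side, then $\max\Phi_2=\max\Phi_1$ and every split is optimal.

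Suppose that $\widehat\theta_a\leq\widehat\theta_b$. The functions $L_a$ and $L_b$ are analytic, quasi-concave and not constant. They increase strictly up to their maximizers and decrease strictly afterwards. Their preferences give $\alpha<\widehat\theta_a\leq\widehat\theta_b<\beta$.

The derivatives $L'_a$ and $L'_b$ are not proportional. A negative factor is excluded because both functions increase on $[\alpha,\widehat\theta_a]$, and a positive one because their preferences differ. By planarity, each function $\theta\mapsto\ell_\theta(\bu)$ is an affine combination of $L_a$ and $L_b$. Assumption~\ref{a:reg} then shows that the plane curve $\gamma=(L_a,L_b)$ is injective and that $\gamma'$ does not vanish. In particular, $\widehat\theta_a<\widehat\theta_b$.

The arcs $\gamma([\alpha,\widehat\theta_a])$ and $\gamma([\widehat\theta_b,\beta])$ are graphs of continuous increasing functions $h_1$ and $h_2$. The domain $[L_a(\beta),L_a(\widehat\theta_b)]$ of $h_2$ is contained in the domain $[L_a(\alpha),L_a(\widehat\theta_a)]$ of $h_1$. At the left end of the smaller domain, $h_2=L_b(\beta)<L_b(\alpha)\leq h_1$. At its right end, $h_2=\max L_b\geq h_1$. The two arcs therefore meet, which contradicts injectivity.

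\paragraph{Proof of (ii).}
Take $(\alpha,\beta)$ as in Lemma~\ref{l:space}(b). Two independent vectors of $\mathcal C$ give $L_1,L_2\in\cK$ such that the map
\[
(\theta_1,\theta_2)\mapsto\bigl(L_1(\theta_2)-L_1(\theta_1),\,L_2(\theta_2)-L_2(\theta_1)\bigr)
\]
vanishes at $(\alpha,\beta)$ and has an invertible derivative there. Hence there are nearby pairs $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ at which its signs are $(-,+)$ and $(+,-)$. We take them so close that $H_\alpha$ prefers $\alpha_j$ to $\beta_j$, and $H_\beta$ prefers $\beta_j$ to $\alpha_j$.

For $j=1,2$, sample $j$ consists of the four modalities $H_\alpha,H_\beta,L_1,L_2$ and the two modalities $RH_{\alpha_j},RH_{\beta_j}$. As $R\to\infty$, the maximizers of $\Phi_2$ tend to $(\alpha_j,\beta_j)$, up to order. For large $R$, the optimal split therefore separates $\{H_\alpha,L_1\}$ from $\{H_\beta,L_2\}$ in sample 1, and $\{H_\alpha,L_2\}$ from $\{H_\beta,L_1\}$ in sample 2. An ordering rule lists these four modalities in the same order in both samples, and only one cut divides them into two pairs. It fails on one of the samples.

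\paragraph{Proof of (iii).}
Take $t$ and $B$ from Lemma~\ref{l:two}, and consider first $L_1=L_3=B$ and $L_2=\delta H_t$. Let $h^*<H_t(t)$ be the largest value of $H_t$ on the maximizers of $B$. For $j=1,2$,
\[
\max(jB+\delta H_t)=j\max B+\delta h^*+o(\delta)\qquad(\delta\to0).
\]
The splits that isolate modality 1 or modality 3 thus have gain $o(\delta)$. The split that isolates modality 2 has gain $\delta(H_t(t)-h^*)+o(\delta)$. Fix $\delta$ so that the ratio is less than $\eta$.

Let $\alpha<t$ maximize $B$, and take $H$ from Lemma~\ref{l:anchor}(a) with $E=\{\theta\geq t\}$. For every $\tau>0$, all maximizers of $B+\tau H$ are smaller than $t$. Replace $L_1$ by this function, and modify $L_3$ symmetrically. The sorted order is now $1,2,3$, and for small $\tau$ the ratio is still less than $\eta$. \qed

\subsection{Proof of Theorem~\ref{th:algo}}

Let $\delta>0$ with $\log(1/\delta)=O(\log(N/\varepsilon))$. A function that is holomorphic and bounded by $A$ inside the Bernstein ellipse of parameter $\varrho>1$ is approximated by its Chebyshev interpolant of degree $D$ within $4A\varrho^{-D}/(\varrho-1)$ \citep[Theorem 8.2]{trefethen}. By Assumption~\ref{a:comp}, we can thus compute, in time $\tO(n)$, polynomials $P_a$ of degree $D=\tO(1)$ with
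\[
\sum_a\sup_\Theta|L_a-P_a|\leq\delta.
\]
By Cauchy's estimates, restricting the parameters to a regular grid $\mathbb G$ of $2^b$ points, with $b=O(\log(N/\varepsilon))$, changes any maximum by at most $\varepsilon/2$. A polynomial of degree $D$ can be optimized over an interval of $\mathbb G$ in time $\tO(1)$, by locating the roots of its derivative with Sturm sequences and bisection.

\paragraph{Proof of (i).}
Find by bisection a maximizer $\mu_a$ of $L_a$ on $\mathbb G$. On $\mathbb G$, put
\[
d_a=L_a(\mu_a)-L_a,\qquad p_a=d_a\mathbf 1_{\theta\leq\mu_a},\qquad q_a=d_a\mathbf 1_{\theta\geq\mu_a}.
\]
By unimodality, $p_a$ is non-increasing and $q_a$ is non-decreasing. For any $\theta_1,\ldots,\theta_K$,
\[
\min_jd_a(\theta_j)\leq q_a(\theta_1)+\sum_{j<K}\min\{p_a(\theta_j),q_a(\theta_{j+1})\}+p_a(\theta_K).
\]
Indeed, either $\theta_1\geq\mu_a$, or $\theta_K\leq\mu_a$, or $\theta_j\leq\mu_a\leq\theta_{j+1}$ for some $j$. Equality holds when the sequence is non-decreasing. Maximizing $\Phi_K$ on the grid therefore amounts to minimizing $f_K+\sum_ap_a$, where
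\[
f_1=\sum_aq_a,\qquad f_{j+1}(\beta)=\min_{\alpha}\{f_j(\alpha)+\omega(\alpha,\beta)\},\qquad
\omega(\alpha,\beta)=\sum_a\min\{p_a(\alpha),q_a(\beta)\}.
\]
The monotonicity of $p_a$ and $q_a$ gives the Monge inequality
\begin{equation}
\label{eq:monge}
\omega(\alpha,\beta)+\omega(\alpha',\beta')\leq\omega(\alpha,\beta')+\omega(\alpha',\beta),\qquad\alpha\leq\alpha',\ \beta\leq\beta'.
\end{equation}

We describe one step of the recursion. Its input is a piecewise polynomial $f$ on $\mathbb G$ with $\tO(M)$ pieces, and we write $h(\alpha,\beta)=f(\alpha)+\omega(\alpha,\beta)$. Comparisons between $p_a$ and $q_a$ use the exact $L_a$. Sums are stored as piecewise polynomials, using $P_a$, with total error at most $\delta$.

A call receives two intervals $J_1,J_2$ of $\mathbb G$, a set $\mathcal A$ of modalities, and two functions $\varphi,\psi$ such that
\begin{equation}
\label{eq:inv}
h(\alpha,\beta)=\varphi(\alpha)+\psi(\beta)+\sum_{a\in\mathcal A}\min\{p_a(\alpha),q_a(\beta)\}\quad\text{on }J_1\times J_2.
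\end{equation}
Initially, $J_1=J_2=\mathbb G$, $\mathcal A$ contains all modalities, $\varphi=f$ and $\psi=0$. A call with $J_2=\emptyset$ does nothing. If $\mathcal A=\emptyset$, the call selects one minimizer of $\varphi$ for all $\beta\in J_2$, and stops. Otherwise it proceeds as follows.
\begin{enumerate}
\item Let $\beta_0$ be a median of $J_2$. For each $a\in\mathcal A$, find by bisection the first $\alpha$ at which $p_a(\alpha)\leq q_a(\beta_0)$. Sorting these thresholds and the $\mu_a$, and taking running sums, gives $h(\cdot,\beta_0)$ as a piecewise polynomial. Select its minimizer $\alpha_0$ on $J_1$ for $\beta_0$.
\item Make a lower call on $\{\alpha\leq\alpha_0,\beta<\beta_0\}$ and an upper call on $\{\alpha\geq\alpha_0,\beta>\beta_0\}$, within $J_1\times J_2$. If $p_a(\alpha_0)\leq q_a(\beta_0)$, pass $a$ to the lower call only, and add $p_a$ to $\varphi$ in the upper call. Otherwise pass $a$ to the upper call only, and add $q_a$ to $\psi$ in the lower call.
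\end{enumerate}
Monotonicity shows that \eqref{eq:inv} is preserved.

The point $\alpha_0$ minimizes the exact function $h(\cdot,\beta_0)$ on $J_1$ within $2\delta$. For $\alpha<\alpha_0$ in $J_1$ and $\beta>\beta_0$, \eqref{eq:monge} gives
\[
h(\alpha_0,\beta)-h(\alpha,\beta)\leq h(\alpha_0,\beta_0)-h(\alpha,\beta_0)\leq2\delta,
\]
and the same bound holds for $\alpha>\alpha_0$ and $\beta<\beta_0$. Each level of calls thus loses at most $2\delta$. There are $O(b)$ levels, so the selected point is optimal within $O(b\delta)$ for every $\beta$.

At a given level, the sets $\mathcal A$ are disjoint, so there are at most $2M$ calls. The intervals $J_2$ are disjoint, and the intervals $J_1$ overlap only at endpoints. The functions $\varphi$ have breakpoints only at those of $f$ and at the $\mu_a$, and the functions $\psi$ only at the $\mu_a$. A level therefore costs $\tO(n)$. The output equals $\psi$ plus a constant on the interval $J_2$ of each terminal call, and takes one further value for each $\beta_0$. It has $O(Mb)$ pieces, whatever the number of pieces of $f$.

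After $K-1$ steps, we minimize $f_K+\sum_ap_a$ and trace back the selected points. The time is $\tO(Kn)$. The error is $O(Kb\delta)$, which is at most $\varepsilon/2$ for a suitable $\delta$.

\paragraph{Proof of (ii).}
Up to a constant, $L_a=z_{a,1}\eta_1+z_{a,2}\eta_2$, where $z_a\in\mathbb R^2$ is obtained from three values of $L_a$. The difference $L_a(\beta)-L_a(\alpha)$ is a linear form in $z_a$. Hence some optimal split is given by a line through the origin. Sort the non-zero $z_a$ by angle and rotate this line. There are $O(M)$ changes of side. We maintain the sum of the $P_a$ on each side and maximize both sums after each change.

\paragraph{Proof of (iii).}
Constant polynomials can be set aside. Consider the arrangement in $\Theta^2$ of the curves $P_a(\alpha)=P_a(\beta)$. Each curve is divided into $MD^{O(1)}$ arcs by its own critical points and by the other curves. A plane sweep \citep{bentley} constructs the arrangement with $M^2D^{O(1)}\log M$ operations, since each of its tests involves a bounded number of polynomials in a bounded number of variables and costs $D^{O(1)}$ \citep{bpr}.

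On each two-dimensional face, the signs of the differences define one split. By continuity, the maximum of $\sum_a\max\{P_a(\alpha),P_a(\beta)\}$ is attained by one of these splits. Traverse the faces along a spanning tree of their adjacency graph, updating the two sums at each edge for the curves that contain it. Maximizing both sums at each face takes time $\tO(M^2)$ in all. \qed

\subsection{Proof of Theorem~\ref{th:hard}}

Both reductions use a fixed finite set of points of $\mathcal U$. Each requirement on their fixed ingredients is an open condition or a linear system of full rank in the weights. The points and the parameters $\alpha,\beta$ can therefore be taken rational, and the weights can be computed to the $O(\log N)$ digits that are needed.

\subsubsection{The split problem}

\paragraph{Choice of $(\alpha,\beta)$.}
Take $t$ and $L$ from the last part of Lemma~\ref{l:two}. There are $\alpha<t<\beta$, arbitrarily close to $t$, with $L(\alpha)=L(\beta)$ and $L'(\alpha)<0<L'(\beta)$. Moreover, $H_t(\beta)-H_t(\alpha)=O((\beta-\alpha)^2)$. A tilt of weight $O(\beta-\alpha)$ turns $H_t$ into a function $H$ that is strictly concave near $t$, with $H(\alpha)=H(\beta)$. Then $H'(\alpha)>0>H'(\beta)$. After further small tilts, both properties hold for all nearby pairs. We may thus assume that Lemma~\ref{l:space}(b) applies.

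The open convex set $\mathcal C$ now meets both the positive and the negative quadrant. It contains a segment joining them and avoiding the origin, hence a point $(p,0)$ with $p\neq0$. For a small $q>0$, it contains $(p,jq)$ for $j=-1,0,1$. So there are $e>0$ and $L_j^\pm\in\cK$ with $\pi(L_j^\pm)=(\pm e,p,jq)$.

\paragraph{Construction of the sample.}
After doubling two of the sets and changing the sign of the third, 3SUM asks whether $s_{-1}-2s_0+s_1=0$ for some $s_j\in S_j$. Here each $S_j$ is a set of $\nu$ integers in $[-R,R]$, with $R=2\nu^3$ large. Put $\zeta=R^{-4}$, and use the coordinates
\[
\theta_1=\alpha+\zeta x/p,\qquad\theta_2=\beta+\zeta y/q,\qquad z=(x,y).
\]
For $|s|\leq R$, a convex combination $L_{j,s}$ of $L_j^-$ and $L_j^+$ has $\pi(L_{j,s})=(-\zeta s,p,jq)$. Hence
\begin{equation}
\label{eq:kink}
\max\{L_{j,s}(\theta_1),L_{j,s}(\theta_2)\}=L_{j,s}(\theta_1)+\zeta(x+jy-s)_++O(\zeta^2|z|^2).
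\end{equation}
For each $j$ and each pair $s<s'$ of consecutive elements of $S_j$, create the modality $2(s'-s)\zeta^{-1}L_{j,(s+s')/2}$. The total weight of these modalities is $O(R/\zeta)$. For a finite set $S$ with smallest element $s_*$, we have
\[
v^2-\dist(v,S)^2=\max_{s\in S}(2sv-s^2)=2s_*v-s_*^2+\sum2(s'-s)\Bigl(v-\frac{s+s'}2\Bigr)_+,
\]
where the sum is over consecutive elements. By \eqref{eq:kink}, these modalities contribute to $\Phi_2$ the amount
\[
\Gamma(\theta_1,\theta_2)=3x^2+2y^2-\sum_j\dist(x+jy,S_j)^2+b_0+b_1x+b_2y+O(R\zeta|z|^2),
\]
with computable coefficients and $b_1,b_2=O(R)$. There is no term in $xy$, so the polynomial part can be cancelled by two more modalities. Let $A_1$ be a multiple of $H_\alpha$ of order $\zeta^{-2}$, with a tilt of weight $O(R/\zeta)$, and let $A_2$ be built likewise from $H_\beta$. We choose them so that
\[
A_1(\theta_1)+A_2(\theta_2)=A_1(\alpha)+A_2(\beta)-3x^2-2y^2-b_1x-b_2y+O(\zeta|z|^3+R\zeta|z|^2).
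\]

\paragraph{Value of the best split.}
Giving $A_1$ and $A_2$ the same parameter loses at least $c\zeta^{-2}-CR/\zeta>0$ compared with the pair $(\alpha,\beta)$. By symmetry, $\max\Phi_2$ is thus the maximum of $\Psi=A_1(\theta_1)+A_2(\theta_2)+\Gamma(\theta_1,\theta_2)$. On the whole of $\Theta^2$,
\[
\Psi(\theta_1,\theta_2)-\Psi(\alpha,\beta)\leq-c|z|^2+CR|z|,
\]
so its maximizers satisfy $|z|=O(R)$. The minimizers of $\sum_j\dist(x+jy,S_j)^2$ also do. In this region all the error terms are $O(1/R)$. Since $\min_{x,y}\sum_j(x+jy-s_j)^2=(s_{-1}-2s_0+s_1)^2/6$, we obtain
\[
\max\Phi_2=A_1(\alpha)+A_2(\beta)+b_0-\frac16\min_{s_j\in S_j}(s_{-1}-2s_0+s_1)^2+O(1/R).
\]
Multiply all weights by $\nu^2$ and round them to integers. The rounding changes $\Phi_2$ by $O(\nu)$, while positive and negative instances differ by at least $\nu^2(1/6-o(1))$. A solution with accuracy $1$ therefore decides 3SUM. The sample is built in time $\tO(\nu)$, and has $M=3\nu-1$, $n=O(\nu)$ and $N=\nu^{O(1)}$. \qed

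\subsubsection{The $K$-class problem}

\paragraph{A log-likelihood with two movable maximizers.}
Let $B_0$ be given by Condition~\ref{c:two}, and let $t\in(t_1,t_2)$. Choose a finite set $\mathcal W\subset\mathcal U$ on which the $3p-1$ functions remain independent, and put $G=\sum_{\bu\in\mathcal W}\ell_\cdot(\bu)$. By Lemma~\ref{l:anchor}(a), there are arbitrarily small $G_-,G_+\in\cK$ such that all maximizers of $B_0+G_-$ are to the left of $t$, and all those of $B_0+G_+$ are to the right. This remains true after adding a small positive multiple of $G$ to both. Some $B_1$ on the segment between the two resulting functions has maximizers $\alpha<t<\beta$. Its weights on $\mathcal W$ are positive, and all its maximizers are close to $\{t_1,\ldots,t_p\}$.

Linear independence persists when two of the $t_j$ are replaced by the nearby points $\alpha$ and $\beta$. Hence there is a signed combination $g$ of the $\ell_\cdot(\bu)$, $\bu\in\mathcal W$, with $g=g'=0$ and $g''=-1$ at $\alpha$ and $\beta$, and with $g=-1$ at the other $t_j$. Its coefficients stay bounded as $B_1\to B_0$. So $g<0$ on a fixed neighborhood of $\{t_1,\ldots,t_p\}$, except at $\alpha$ and $\beta$. For small $\tau>0$, the function $B=B_1+\tau g$ has positive weights on $\mathcal W$, has exactly two maximizers $\alpha$ and $\beta$, and has negative second derivative at both.

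For $(\alpha',\beta')$ near $(\alpha,\beta)$, we can now solve $L(\alpha')=L(\beta')$ and $L'(\alpha')=L'(\beta')=0$ by changing the weights of $B$ on $\mathcal W$ by $O(|\alpha'-\alpha|+|\beta'-\beta|)$. The result lies in $\cK$, and its maximizers are exactly $\alpha'$ and $\beta'$.

\paragraph{A location problem on two lines.}
Call $\max L-L(\theta)$ the \emph{cost} of a modality $L$ at $\theta$. Use a left coordinate $x$ and a right coordinate $y$, defined by
\[
\theta=\alpha+\zeta x\sqrt{2/|B''(\alpha)|},\qquad\theta=\beta+\zeta y\sqrt{2/|B''(\beta)|},
\]
on the windows $|x|,|y|\leq\zeta^{-1/2}$. Let $|s|,|s'|\leq\zeta^{-1/2}/2$. Multiplying the preceding functions by $\zeta^{-2}$ gives a modality $D(s,s')$ whose cost is $(x-s)^2$ in the left window and $(y-s')^2$ in the right window, up to a factor $1+O(\zeta^{1/2})$. Its cost is at least $c/\zeta$ elsewhere. Tilted and rescaled anchors give modalities $D_1(s)$ and $D_2(s')$ with the same property for the left window only and the right window only.

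We reduce from MAX-2-SAT, which is NP-hard \citep{garey}. Consider variables $\xi_1,\ldots,\xi_\nu\in\{-1,1\}$ and $m$ clauses, and let $v^*$ be the least number of violated clauses. Put $Q=2\nu+4m+1$, $T=10Q$ and $K=2\nu$. Create the following modalities:
\begin{itemize}
\item for each variable $i$, $D_1(Ti)$ and $D_2(Ti)$;
\item for each variable $i$, $D(Ti+1,Ti-1)$ and $D(Ti-1,Ti+1)$, both multiplied by $200Q^3$;
\item for each clause ``$\xi_i=\sigma$ or $\xi_j=\sigma'$'', $D(Ti+\sigma,Tj+\sigma')$.
\end{itemize}
First ignore the factors $1+O(\zeta^{1/2})$. An assignment $\xi$ gives the $K$ parameters $x_i=y_i=Ti+\xi_i$. Their total cost is $2\nu+4v(\xi)$, where $v(\xi)$ is the number of violated clauses.

Conversely, consider $K$ parameters of total cost at most $2Q$. The modalities of the first kind force a parameter within distance $Q$ of $Ti$ in each window, for every $i$. This uses all $K$ parameters, which we call $x_i$ and $y_i$. Put $\delta=1/(10Q)$. The modalities of the second kind force, within $\delta$,
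\[
(x_i=Ti+1\ \text{or}\ y_i=Ti-1)\quad\text{and}\quad(x_i=Ti-1\ \text{or}\ y_i=Ti+1).
\]
Hence $x_i$ and $y_i$ are both within $\delta$ of $Ti+\xi_i$, for some sign $\xi_i$. The total cost is then at least
\[
(1-\delta)^2\bigl(2\nu+4v(\xi)\bigr)\geq2\nu+4v^*-1/5.
\]

Take $\zeta=cQ^{-6}$ with $c$ small. An optimal solution then serves each modality from inside its windows, and the true minimal cost is within $1/2$ of $2\nu+4v^*$. This cost equals $\sum_a\max L_a-\max\Phi_K$. All weights are polynomial in $Q$. After multiplying them by a large multiple of $Q$ and rounding, a solution with accuracy $1$ determines $v^*$. Repeating each record according to its multiplicity leaves a sample of polynomial size. \qed

\subsection{Proof of Theorem~\ref{th:stat}}

Write $I=I(\alpha,\beta)$ and $\Delta=\ell_\beta-\ell_\alpha$. The minimum defining $I$ is attained at some $\lambda\in(0,1)$. The density $q=e^Ic_\alpha^{1-\lambda}c_\beta^\lambda$ satisfies
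\[
\E_q\Delta=0,\qquad\mathrm{KL}(q\,|\,c_\alpha)=\mathrm{KL}(q\,|\,c_\beta)=I,
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence.

\paragraph{Proof of (i).}
By the uniform law of large numbers in $L^1$, $\Phi_2/(Mr)$ converges uniformly in probability to
\[
\tfrac12\max_jm_\alpha(\theta_j)+\tfrac12\max_jm_\beta(\theta_j).
\]
Hence the fitted parameters of an optimal split tend to $\alpha$ and $\beta$. Suppose they are within $\delta$ of these values. A modality of parameter $\alpha$ can then be misplaced only if the sum of $\Delta+2\delta F$ over its observations is non-negative, and symmetrically for $\beta$. By Markov's inequality with exponents $\lambda$ and $1-\lambda$, the probability that this happens for some modality is at most
\[
M\Bigl(\int c_\alpha^{1-\lambda}c_\beta^\lambda e^{2\delta F}\Bigr)^r.
\]
The integral tends to $e^{-I}$ as $\delta\to0$, by dominated convergence. If $\rho I>1$, the bound tends to zero for small $\delta$.

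If $\rho I<1$, Cram\'er's theorem shows that a given modality prefers the wrong one of $\alpha,\beta$ with probability $e^{-r(I+o(1))}$. With probability tending to one, each class contains such a modality, and exchanging the two increases the likelihood. The Bayes estimator of the labels maximizes this likelihood, so it fails with probability tending to one. A split determines the labels up to two choices, and the result follows.

\paragraph{Proof of (ii).}
Let $t$ be an interior point at which Lemma~\ref{l:space}(a) applies. As $\alpha,\beta\to t$, Scheff\'e's lemma gives $I\to0$ and $q\to c_t$ in $L^1$. Since $q\leq e^I(c_\alpha+c_\beta)$, the moments $\E_qF^2$ stay bounded. Therefore $\theta\mapsto\E_q\ell_\theta$ tends to $m_t$ in $C^2(\Theta)$. For $\alpha,\beta$ near $t$, it has a unique maximizer $s$, close to $t$, with negative second derivative.

The functions $\Delta$ and $\ell'_s$ are linearly independent. Indeed, a signed combination $g$ of the log-likelihoods of the three points has $g'(s)=g''(s)=0$ and $g'''(s)=1$. It depends continuously on $s$, so $g'''>0$ on a fixed neighborhood of $t$. Thus $g$ is strictly increasing there, and $g(\beta)\neq g(\alpha)$. Hence $\Delta$ is not a multiple of $\ell'_s$, which is itself non-zero.

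Both functions are centered under $q$. So there is a bounded function $h$ with
\[
\E_qh=0,\qquad\E_q[h\Delta]<0,\qquad\E_q[h\ell'_s]>0.
\]
Put $q_\pm=q(1\pm\tau h)$. For small $\tau>0$, the maximizer of $\E_{q_+}\ell_\theta$ is larger than $s$, and that of $\E_{q_-}\ell_\theta$ is smaller. Moreover,
\begin{align*}
\mathrm{KL}(q_+\,|\,c_\alpha)&=I+\tau\lambda\,\E_q[h\Delta]+O(\tau^2),\\
\mathrm{KL}(q_-\,|\,c_\beta)&=I+\tau(1-\lambda)\,\E_q[h\Delta]+O(\tau^2).
\end{align*}
Fix $\tau$ so that both divergences are at most some $I'\in(0,I)$, and let $\rho^*=1/I'$.

For $r$ observations from $q_+$, with probability tending to one, $\widehat\theta>s$ and the log-likelihood ratio of $q_+$ to $c_\alpha$ is at most $r(I'+o(1))$. By a change of measure, $\widehat\theta>s$ has probability at least $e^{-r(I'+o(1))}$ under $c_\alpha$. The same bound holds for $\widehat\theta<s$ under $c_\beta$. If $\rho<\rho^*$, then with probability tending to one some modality of parameter $\beta$ precedes one of parameter $\alpha$ in the sorted list. By consistency, the opposite order also occurs. No cut separates the two classes. \qed

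\subsection{Proof of Proposition~\ref{p:fam}}

\paragraph{The Gaussian family.}
Up to a positive factor and an additive constant, the non-zero elements of $\cK$ are
\[
L(\theta)=-\tfrac12\log(1-\theta^2)-\frac{A}{1+\theta}-\frac{B}{1-\theta},\qquad A,B\geq0,
\]
where $A$ and $B$ are the averages of $(z_1+z_2)^2/4$ and $(z_1-z_2)^2/4$ over the normal scores. The three terms are independent modulo constants, so the family is not planar. Next,
\[
(1-\theta)^2L'(\theta)=\frac{\theta(1-\theta)}{1+\theta}+A\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2-B.
\]
The first term increases on $[0,\sqrt2-1]$ and decreases afterwards, and the second is non-increasing. On $[\sqrt2-1,1)$, every $L$ is therefore quasi-concave. With $A=0$ and a suitable $B$, any point of $[0,\sqrt2-1)$ is a strict local minimizer. Negative parameters follow by symmetry.

\paragraph{Linear independence for the other families.}
On the diagonal $u=v=e^{-x}$, the log-densities are
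\begin{align*}
\text{Clayton:}\quad&\log(1+\theta)+x-(2+1/\theta)\log(2-e^{-\theta x}),\\
\text{Gumbel:}\quad&(2-2^{1/\theta})x+(1/\theta-2)\log2+\log(2^{1/\theta}x+\theta-1)-\log x,\\
\text{Frank:}\quad&\log\{\theta(1-e^{-\theta})\}-2\theta u-2\log|2e^{-\theta u}-e^{-2\theta u}-e^{-\theta}|.
\end{align*}
The term $-\log x$ disappears from differences and derivatives in $\theta$, and we drop it. Continue these functions along the real axis, towards $x<0$ in the first two cases, and towards $u>1$ for the Frank family with $\theta>0$. The first singularity is at
\[
x=-\frac{\log2}\theta,\qquad x=-(\theta-1)2^{-1/\theta},\qquad u=1+\frac{\log(1+\sqrt{1-e^{-\theta}})}\theta,
\]
respectively. Each location has a non-vanishing derivative in $\theta$. For the last one, this holds because the numerator is strictly concave and vanishes at $0$. At this point, $\ell_\theta$ has a logarithmic singularity, while $\ell'_\theta$ and $\ell''_\theta$ have leading poles of order one and two.

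In a linear relation involving finitely many parameters, the three coefficients attached to the first singularity met must therefore vanish. By induction, they all vanish. Frank copulas with $\theta<0$ have no real singularity on the diagonal. Once the positive parameters are removed, the negative ones are treated by the symmetry $c_{-\theta}(u,v)=c_\theta(1-u,v)$. This proves (i), and the independence required in Condition~\ref{c:two} for any non-zero parameters.

\paragraph{Failure of unimodality.}
Let $\theta_0$ be the independence parameter. The score at $\theta_0$ takes both signs in each family. It is enough to find $L\in\cK$ with $L'(\theta_0)=0<L''(\theta_0)$, since a tilt then gives the same property at every $t$ close to $\theta_0$.

For the Frank family, $\ell_\theta(\frac12,\frac12)=\log(z\coth z)$ with $z=\theta/4$, which is suitable. For the Clayton family, $\ell_\theta(e^{-1},e^{-1})=\theta^2/2+O(\theta^3)$. For the Gumbel family, the diagonal point $x=1/2$ has
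\[
\ell'_1=1-\log2>0,\qquad\ell''_1=2\log2-(1-\log2)^2>0.
\]
As $y\to0$, the point $(e^{-1},e^{-y})$ has $\ell'_1=\log y+O(1)$ and $\ell''_1=O(1)$. Adding it with a weight of order $1/|\log y|$ gives the required $L$. This proves (ii).

\paragraph{Interior maximizers for the Frank family.}
The density extends analytically to the closed square, and
\[
2\ell_\theta(\tfrac12,\tfrac12)+\ell_\theta(\tfrac12,0)=\log\frac{z^3\cosh z}{\sinh^3z}.
\]
This function has its unique maximum at $0$, by Lazarevi\'c's inequality $(\sinh z/z)^3>\cosh z$ for $z\neq0$. Take $\tau>0$ small and then $v>0$ small. The function $(2+\tau)\ell_\theta(\frac12,\frac12)+\ell_\theta(\frac12,v)$ is even in $\theta$, has positive second derivative at $0$, and has all its maximizers close to $0$. They are non-zero, interior and finite in number, and they come in pairs.

\paragraph{Interior maximizers for the Clayton and Gumbel families.}
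Take $t>\theta_0$ and $L\in\cK$ with $L'(t)=0<L''(t)$. After a small modification, $L$ involves a point off the diagonal. As $\theta\to\infty$, $\ell_\theta(\bu)=\log\theta-\theta\,e(\bu)+O(1)$, where $e(\bu)\geq0$ vanishes only on the diagonal. Hence $L(\theta_+)<L(t)$ for all large $\theta_+$.

Fix such a $\theta_+$. There is an anchor $H_t$ on $[\theta_0,\theta_+]$, because its construction only needs integrable envelopes for $\ell$ on this interval and for two derivatives near $t$.

On the diagonal, the Clayton score at $\theta_0$ is $(1-x)^2$, while $\ell=O(x)$ on $[\theta_0,\theta_+]$ as $x\to\infty$. The Gumbel score at $\theta_0$ is $1/(2x)+O(1)$, while $\ell=O(|\log x|)$ as $x\to0$. In both cases the first two derivatives near $t$ stay bounded. So $\cK$ contains functions with arbitrarily large derivative at $\theta_0$ that are arbitrarily small, both uniformly and in $C^2$ near $t$.

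Add such a function to $L$ and to $H_t$, and restore their zero derivatives at $t$ by tilting. The functions $L$, $H_-$ and $H_+$ of Lemma~\ref{l:two} then have a positive derivative at $\theta_0$, and are smaller at $\theta_+$ than at $t$. Their convex combinations have the same two properties, so they have no maximizer at an endpoint. The lemma gives an element of $\cK$ with several maximizers, all in a compact subset of $(\theta_0,\theta_+)$. They are finite in number by analyticity. Taking $\theta_-$ below the smallest one proves (iii). \qed

\end{document}
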